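\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{An elementary proof of asymptotic coverage for histogram regression confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given for the theorem of Neumeyer, Rabe and Trabs on uniform confidence bands around the multivariate histogram regression estimator. Conditioning on the cell labels reduces the problem to a tail bound for one real-valued i.i.d.\ sum, and this bound follows from a Taylor expansion of the logistic function. Neither a coupling nor empirical process theory is used. The proof works under slightly weaker conditions than the original one.
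\end{abstract}

\section{Introduction}

Let $Y=m(X)+\varepsilon$ be a nonparametric regression model with a $p$-dimensional covariate and heteroscedastic errors. \citet[Theorem~2.2]{NRT} have shown that an explicit band around the histogram estimator is asymptotically honest over H\"older classes of any regularity $\alpha\in(0,1]$. The purpose of this note is to prove their theorem by elementary means.

The maximal deviation of the univariate histogram regression estimator was already studied by \citet{Major}. In several dimensions the available results rest on Gaussian couplings. \citet{CFF} have derived strong approximations and confidence bands for partitioning-based estimators from couplings of Koml\'os--Major--Tusn\'ady and Yurinskii type. \citet{CY} have treated Haar bases on quasi-uniform partitions by generalizing Tusn\'ady's lemma. \citet{NRT} linearize the estimator and control the remainder with the binomial moment bounds of \citet{Skorski}. They then invoke the coupling of \citet{CCKb} for suprema of empirical processes over VC-type classes and the anti-concentration inequality of \citet{CCKa}.

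We need none of these results. Once it is known which observation falls into which cell, the cell averages of the errors are exactly independent. The probability that all of them are small is then a product, and its factors can be compared one by one with their Gaussian counterparts. The comparison is proved in full and takes half a page. Beyond Taylor's formula and Markov's inequality, only two textbook facts on the tail of the standard normal distribution are used.

The ideas behind the proof have a history. That a maximum of independent variables is governed by the relative error of the individual tails is classical, see \citet[Section~1.5]{LLR}. For normalized sums this link is exploited by \citet{FHY} and \citet{DL}, and in the reverse direction by \citet{CC}. Our tail bound is a simple relative of the moderate deviation theorems of \citet{RS} and \citet{Michel}. We obtain it with the replacement method of \citet{Lindeberg}, which \citet{Bentkus} and \citet{KMB} have used to bound relative errors under exponential moments. Working with derivative bounds that change by at most a constant factor under small shifts is an idea of \citet{CCK13}, who apply it to the soft maximum. Logistic smoothing also appears in \citet{CCKK}. Our contribution is to combine these ideas so that little remains to be done. The third derivative of the logistic function is dominated by the function itself, so Lindeberg's argument gives a relative error directly, without truncating or tilting the errors.

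Section~\ref{sec:result} states the theorem. Section~\ref{sec:strategy} carries out the reduction to single cells and states the tail bound. We conclude in Section~\ref{sec:conclusion}, and Section~\ref{sec:proofs} contains the remaining proofs.

\section{Histogram estimator and confidence bands}\label{sec:result}

The setting is that of \citet{NRT}. Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $(X,\varepsilon)$, where $X$ has a density $f_X$ on a bounded set $\mathcal X\subseteq\mathbb R^p$ and $\E[\varepsilon\mid X]=0$. The data are the $X_i$ and the responses $Y_i=m(X_i)+\varepsilon_i$. With $\sigma^2(x)=\var(\varepsilon\mid X=x)$ we suppose throughout that
\begin{equation}\label{eq:model}
c_X\le f_X(x)\le C_X\quad\text{and}\quad c_{\sigma^2}\le\sigma^2(x)\le C_{\sigma^2},\qquad x\in\mathcal X,
\end{equation}
for positive constants $c_X,C_X,c_{\sigma^2},C_{\sigma^2}$.

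\begin{ass}\label{ass:part}
The set $\mathcal X$ is the disjoint union of $\Delta=\Delta_n$ measurable cells $A_1,\dots,A_\Delta$. There are constants $c_p,C_p>0$, not depending on $n$, such that every cell satisfies
\[
c_p\Delta^{-1}\le\vol(A_k)\le C_p\Delta^{-1}\quad\text{and}\quad\diam(A_k)\le C_p\Delta^{-1/p}.
\]
\end{ass}

We denote the count, the probability and the error variance of the $k$th cell by
\[
N_k=\sum_{i=1}^n\I\{X_i\in A_k\},\qquad p_k=\P(X\in A_k),\qquad\sigma_k^2=\E[\varepsilon^2\mid X\in A_k].
\]
For $x\in A_k$ the histogram estimator and its normalization are
\[
\hat m(x)=\frac1{N_k}\sum_{i:X_i\in A_k}Y_i\qquad\text{and}\qquad
\tau_\Delta(x)=\frac{p_k^2}{\E[\sigma^2(X)\I\{X\in A_k\}]}=\frac{p_k}{\sigma_k^2},
\]
with $\hat m(x)=0$ if $N_k=0$. The class $\mathcal H^\alpha(C_H)$ consists of all $m\colon\mathcal X\to\mathbb R$ with $|m(x)|\le C_H$ and $|m(x)-m(y)|\le C_H\|x-y\|^\alpha$ for $x,y\in\mathcal X$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

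\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:part} holds, and fix $\alpha\in(0,1]$, $C_H>0$ and $\beta\in(0,1)$. Let $\sup_{x\in\mathcal X}\E[|\varepsilon|^3\mid X=x]$ and $\E|\varepsilon|^\nu$ be finite for some real $\nu\ge3$, and let
\begin{align}
n\Delta^{-1-2\alpha/p}\log n&\to0,\label{eq:under}\\
\frac{\Delta(\log n)^4}{n^{1-2/\nu}}&\to0.\label{eq:growth}
\end{align}
Define $c_\Delta(\beta)$ by $\P(\max_{k\le\Delta}|Z_k|\le c_\Delta(\beta))=1-\beta$ and set
\[
\mathcal C_n(x)=\Big[\hat m(x)-\frac{c_\Delta(\beta)}{\sqrt{n\tau_\Delta(x)}},\ \hat m(x)+\frac{c_\Delta(\beta)}{\sqrt{n\tau_\Delta(x)}}\Big].
\]
Then
\[
\liminf_{n\to\infty}\ \inf_{m\in\mathcal H^\alpha(C_H)}\P\big(m(x)\in\mathcal C_n(x)\ \text{for all }x\in\mathcal X\big)\ge1-\beta.
\]
\end{thm}

This contains Theorem~2.2 of \citet{NRT}. That theorem has the same band and the same conclusion, but it requires $(\log n)^2$ in \eqref{eq:under}, $(\log n)^5$ in \eqref{eq:growth} and an integer $\nu\ge4$.

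\section{Proof strategy}\label{sec:strategy}

We first separate the regression function from the noise. For a nonempty cell put
\[
W_k=\frac1{\sigma_k\sqrt{N_k}}\sum_{i:X_i\in A_k}\varepsilon_i.
\]
If $m\in\mathcal H^\alpha(C_H)$ and $x,X_i\in A_k$, then $|m(X_i)-m(x)|\le C_HC_p^\alpha\Delta^{-\alpha/p}$. Averaging over the cell gives, for all $x\in A_k$,
\begin{equation}\label{eq:decomp}
\sqrt{n\tau_\Delta(x)}\,|\hat m(x)-m(x)|\le b_n+\sqrt{\frac{np_k}{N_k}}\,|W_k|,
\end{equation}
where $b_n=C_HC_p^\alpha\Delta^{-\alpha/p}\max_k\sqrt{np_k}/\sigma_k$. The right-hand side does not involve $m$.

Next we condition on the vector $J=(J_1,\dots,J_n)$ of cell labels, defined by $X_i\in A_{J_i}$. It determines the counts $N_k$. An event $\{J=j\}$ restricts each observation separately, so for Borel sets $B_1,\dots,B_n$ we have
\begin{equation}\label{eq:indep}
\P(\varepsilon_1\in B_1,\dots,\varepsilon_n\in B_n\mid J=j)=\prod_{i=1}^n\P(\varepsilon\in B_i\mid X\in A_{j_i}).
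\end{equation}
Hence, given $J$, the $W_k$ are independent, and $W_k$ is a normalized sum of $N_k$ i.i.d.\ variables $\varepsilon_i/\sigma_k$ with mean zero and variance one. Since we condition on the labels and not on the covariates, heteroscedasticity causes no extra work.

It remains to compare the tail of each $W_k$ with the normal tail at a level of order $1/\Delta$. The Berry--Esseen bound is too weak for this. Its errors add up to $\Delta\sqrt{\Delta/n}$, which diverges under \eqref{eq:under}. In the following inequality the third moment enters only through a factor.

\begin{thm}\label{thm:tail}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with mean zero, variance one and $\E|\xi_1|^\nu<\infty$ for some $\nu\ge3$, and let $W=N^{-1/2}\sum_{i=1}^N\xi_i$. For $\ell>0$ and $r\in\{3,\nu\}$ put
\[
\rho_r=\ell^{2r}N^{1-r/2}\big(\E|\xi_1|^r+\E|Z|^r\big).
\]
Then, for every $t\in\mathbb R$,
\[
\P(W>t+1/\ell)\le e^{\rho_3}\big(\P(Z>t-1/\ell)+2e^{-\ell}+\rho_\nu\big).
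\]
\end{thm}

We will take $\ell=\log n$. The factor $e^{\rho_3}$ then tends to one, and \eqref{eq:growth} makes the additive terms negligible even after summation over all cells.

\section{Conclusion}\label{sec:conclusion}

The coverage of the histogram band is at heart a one-dimensional fact. It follows from the independence of the cells given their labels and from a single tail inequality. The simplification depends on the cells being disjoint. For overlapping cells and kernel estimators, which \citet{NRT} discuss as extensions, the product structure is lost and their empirical process approach keeps its advantage.

\section{Proofs}\label{sec:proofs}

The notation $a\lesssim b$ means that $a\le Cb$ for all large $n$. All such bounds and all $o(1)$ terms are deterministic and uniform in $m$, in the cell index $k$ and in the label vectors under consideration. We use the standard facts
\begin{equation}\label{eq:normal}
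\P(Z>t)\le e^{-t^2/2}\quad(t\ge0),\qquad
\P(Z>t)=(1+o(1))\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\quad(t\to\infty).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\ell=\log n$, $c=c_\Delta(\beta)$ and $q=\P(|Z|>c)$, so that $(1-q)^\Delta=1-\beta$. By \eqref{eq:model} and Assumption~\ref{ass:part}, both $\Delta p_k$ and $\sigma_k$ are bounded away from zero and infinity. Conditions \eqref{eq:under} and \eqref{eq:growth} thus give
\[
\Delta\to\infty,\qquad b_n=o(\ell^{-1/2}),\qquad\Delta/n\lesssim n^{-2/\nu}.
\]
From $1-\Delta q\le(1-q)^\Delta\le e^{-\Delta q}$ we get $\beta\le\Delta q\le-\log(1-\beta)$. In particular $c\to\infty$, and $c\lesssim\sqrt\ell$ by \eqref{eq:normal}.

\smallskip
\emph{Step 1: Reduction to a product.} Let $G$ be the event that $N_k\ge(1-\ell^{-2})np_k$ for all $k$. It is determined by $J$, and Chernoff's bound \eqref{eq:chernoff} yields
\[
\P(G^c)\le\Delta\exp\Big(-\frac{c_Xc_p\,n}{2\ell^4\Delta}\Big)\to0.
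\]
Set $u=(c-b_n)\sqrt{1-\ell^{-2}}$. On $G$ no cell is empty, and by \eqref{eq:decomp} the band covers $m$ on all of $\mathcal X$ whenever $\max_k|W_k|\le u$.

Fix a label vector $j$ for which $G$ occurs and let $\pi_k=\P(|W_k|>u\mid J=j)$. By \eqref{eq:indep},
\begin{equation}\label{eq:product}
\P\Big(\max_k|W_k|\le u\,\Big|\,J=j\Big)=\prod_{k=1}^\Delta(1-\pi_k)\ge1-\beta-\sum_{k=1}^\Delta(\pi_k-q)_+.
\end{equation}
For the inequality, start from $(1-q)^\Delta$ and exchange the factors one at a time. As all factors lie in $[0,1]$, the $k$th exchange loses at most $(\pi_k-q)_+$. It suffices to show that the last sum tends to zero uniformly in $j$, because the coverage probability is then at least $\P(G)(1-\beta-o(1))$ for all $m\in\mathcal H^\alpha(C_H)$.

\smallskip
\emph{Step 2: The single cells.} Given $J=j$, apply Theorem~\ref{thm:tail} with $t=u-1/\ell$ to $W_k$ and to $-W_k$. With $\kappa=c-u+2/\ell$ this gives
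\begin{equation}\label{eq:cell}
\pi_k\le e^{\rho_{3,k}}\big(2\P(Z>c-\kappa)+4/n+2\rho_{\nu,k}\big),
\end{equation}
where, since $n/\Delta\lesssim N_k$,
\[
\rho_{r,k}\lesssim\ell^{2r}(n/\Delta)^{1-r/2}\big(\E[|\varepsilon|^r\mid X\in A_k]+1\big).
\]
The conditional third moments are bounded, and the conditional $\nu$th moments sum over $k$ to at most $\E|\varepsilon|^\nu/\min_kp_k\lesssim\Delta$. Therefore \eqref{eq:growth} implies
\[
\max_k\rho_{3,k}\lesssim\ell^6\sqrt{\frac\Delta n}\to0
\qquad\text{and}\qquad
\sum_{k=1}^\Delta\rho_{\nu,k}\lesssim\Big(\frac{\ell^4\Delta}{n^{1-2/\nu}}\Big)^{\nu/2}\to0.
\]
Moreover $0\le\kappa\le b_n+c\ell^{-2}+2/\ell=o(\ell^{-1/2})$, so $c\kappa\to0$. By \eqref{eq:normal},
\[
\frac{2\P(Z>c-\kappa)}{q}=(1+o(1))\frac{c}{c-\kappa}\,e^{c\kappa-\kappa^2/2}\to1.
\]
Inserting these three limits into \eqref{eq:cell} and using $\Delta q\lesssim1$, we arrive at
\[
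\sum_{k=1}^\Delta(\pi_k-q)_+\lesssim o(1)\,\Delta q+\frac\Delta n+\sum_{k=1}^\Delta\rho_{\nu,k}\to0.
\]
In view of \eqref{eq:product} the theorem is proved.\qed

\subsection{Proof of Theorem~\ref{thm:tail}}

The logistic function $h(x)=1/(1+e^{-x})$ satisfies $h'=h(1-h)\in(0,\frac14]$ and $h'''=h'(1-6h')$. Hence $|h'''|\le h'\le h\le1$. From $(\log h)'\le1$ we also get $h(x+s)\le e\,h(x)$ for $|s|\le1$. Taylor's formula now shows for all $x,y\in\mathbb R$ that
\begin{equation}\label{eq:taylor}
\big|h(x+y)-h(x)-yh'(x)-\tfrac12y^2h''(x)\big|\le\tfrac12|y|^3h(x)+|y|^\nu.
\end{equation}
Indeed, the remainder is at most $e|y|^3h(x)/6$ if $|y|\le1$, and at most $|y|^3/6\le|y|^\nu$ otherwise.

Take the $Z_i$ independent of the $\xi_i$ and put $U_i=\ell^2\xi_i/\sqrt N$ and $V_i=\ell^2Z_i/\sqrt N$. These variables have the same first two moments, and $\E|U_i|^r+\E|V_i|^r=\rho_r/N$. Since $h$ is positive and increasing, $\E h(x+V_i)\ge h(x)\P(V_i\ge0)=h(x)/2$. Using \eqref{eq:taylor} with $y=U_i$ and $y=V_i$, we obtain for every $x\in\mathbb R$
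\begin{equation}\label{eq:swap}
\begin{split}
\E h(x+U_i)&\le\E h(x+V_i)+\frac{\rho_3}{2N}h(x)+\frac{\rho_\nu}N\\
&\le\Big(1+\frac{\rho_3}N\Big)\E h(x+V_i)+\frac{\rho_\nu}N.
\end{split}
\end{equation}
For $i=0,\dots,N$ let
\[
a_i=\E h(U_1+\dots+U_i+V_{i+1}+\dots+V_N-\ell^2t).
\]
Conditioning on all summands but the $i$th, \eqref{eq:swap} gives $a_i\le(1+\rho_3/N)a_{i-1}+\rho_\nu/N$. Iteration yields $a_N\le e^{\rho_3}(a_0+\rho_\nu)$.

Finally, $h(-\ell)=1-h(\ell)\le e^{-\ell}$, so that $\I\{x>\ell\}-e^{-\ell}\le h(x)\le\I\{x>-\ell\}+e^{-\ell}$. Consequently
\begin{align*}
a_N&=\E h\big(\ell^2(W-t)\big)\ge\P(W>t+1/\ell)-e^{-\ell},\\
a_0&=\E h\big(\ell^2(Z-t)\big)\le\P(Z>t-1/\ell)+e^{-\ell},
\end{align*}
and the assertion follows.\qed

\subsection{Tail bound for binomial distributions}

For completeness we derive the form of Chernoff's bound used in Step~1. Let $B$ be binomial with mean $\mu$ and let $\eta\in(0,1)$. Then $\E e^{-\eta B}\le e^{\mu(e^{-\eta}-1)}\le e^{\mu(-\eta+\eta^2/2)}$, and Markov's inequality gives
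\begin{equation}\label{eq:chernoff}
\P\big(B<(1-\eta)\mu\big)\le e^{\eta(1-\eta)\mu}\,\E e^{-\eta B}\le e^{-\eta^2\mu/2}.
\end{equation}

\end{document}
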